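\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}_T^{\mathrm{prop}}}
\newcommand{\p}{\mathfrak{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\fhat}{\widehat{f}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\reg}{Reg}

\title{An Elementary Proof of the Minimax Bound\\ for Smoothed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner facing a smooth adversary can match the rates of statistical learning up to logarithmic factors. Block, Dagan, Golowich, and Rakhlin proved this for general real-valued classes by a nonconstructive argument, which combines a coupling with the theory of sequential Rademacher complexity. We give a short proof that uses neither. A counting argument shows that a net built on a sample from the base measure is accurate on all but a few rounds. The learner runs Hedge along a chain of such nets, and clips each link so that the inaccurate rounds cost little. The only result used without proof is the regret bound for Hedge. The learner is proper, the loss need not be convex, and the bound is smaller than the original by a factor of $\log^{3/2} T$.
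\end{abstract}

\section{Introduction}

Which function classes can be learned depends on how the data are produced. For independent data, the answer is given by the VC dimension and its scale-sensitive version. For adversarial data, even thresholds on an interval are out of reach. Smoothed online learning \cite{RST11,HRS20,HRS21} lies between the two: on each of $T$ rounds, the adversary draws the context from a distribution of its choice whose density with respect to a known measure $\mu$ is at most $1/\sigma$.

Haghtalab, Roughgarden, and Shetty \cite{HRS21} showed that a binary class of VC dimension $d$ admits regret $O(\sqrt{dT\log(T/\sigma)})$ in this model. Their learner runs Hedge on a single net, and their analysis couples the contexts with a larger independent sample. For nonparametric classes a single net does not give the right rate. The main theorem of Block, Dagan, Golowich, and Rakhlin \cite[Theorem 3]{BDGR22} covers these classes: it bounds the minimax regret by an integral of the scale-sensitive VC dimension, times logarithms of $T$ and $1/\sigma$. Its proof rests on the results in the middle column of Table~\ref{tab:proofs} and produces no learner. Those authors identify the aggregation of nets at several scales as the natural algorithm, but one not known to reach the optimal rates.

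We show that such an algorithm does reach them, and that analyzing it gives a much shorter proof of the theorem. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:minimax} we recover \cite[Theorem 3]{BDGR22} in full, for proper learners against adaptive contexts and adversarial labels, with a smaller logarithmic factor (Theorem~\ref{thm:main}).
\item In Lemma~\ref{lem:cover} we replace the coupling by a first-moment count. It uses only the fact that any $m$ of the contexts have joint density at most $\sigma^{-m}$.
\item In Appendix~\ref{app:main} we replace the sequential complexities by one pointwise inequality, \eqref{eq:pointwise}, for a clipped telescoping sum.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.27\textwidth}}
\toprule
Task & Proof in \cite{BDGR22} & Proof here \\ \midrule
Use smoothness & Rejection-sampling coupling on pairs of random trees & Counting subsets \newline (Lemma~\ref{lem:cover}) \\ \midrule
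Bound the regret & Minimax duality and constrained symmetrization \cite{RST11}; sequential contraction \cite{RST15}; sequential chaining \cite{BDR21} & Hedge on a tree \newline (Lemma~\ref{lem:tree}) and clipping \\ \midrule
Pass to the VC dimension & Comparison of sequential and batch dimensions, using the theorem of Rudelson and Vershynin \cite{RV06} & The pigeonhole argument of \cite{ABCH97} (Lemma~\ref{lem:entropy}) \\ \bottomrule
\end{tabular}
\caption{{\small Ingredients of the two proofs. Everything in the last column is proved in Appendix~\ref{app:proofs}, starting from the regret bound for Hedge.}}
\label{tab:proofs}
\end{table}

Our subject is the statistical rate; we do not revisit the results of \cite{BDGR22} on oracle efficiency. Appendix~\ref{app:related} compares our argument with other work and gives the origin of each technique.

\section{Problem Setup and Notation}

We work in the model of \cite{BDGR22}.

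\paragraph{Miscellaneous notation.}
Logarithms are natural unless a base is shown, $[m]=\{1,\dots,m\}$, and $\lesssim$ hides a universal constant. We write $\clip_r(u)=\max(-r,\min(u,r))$. As usual, events and suprema defined by quantifying over the function class are taken to be measurable; this is automatic for countable classes.

\subsection{Smoothed Online Learning}

Fix a probability space $(\cX,\mu)$, a nonempty class $\F\subset[-1,1]^{\cX}$, a horizon $T\ge2$, and $\sigma\in(0,1]$. The loss $\ell:[-1,1]^2\to[0,1]$ is $L$-Lipschitz in its first argument.

\begin{definition}
A distribution $p$ is \emph{$\sigma$-smooth}, written $p\in\p(\sigma,\mu)$, if $p(A)\le\mu(A)/\sigma$ for all measurable $A$. A random sequence $x_1,\dots,x_T$ is $\sigma$-smooth if the conditional law of each $x_t$ given the past is almost surely $\sigma$-smooth.
\end{definition}

On round $t$, a proper learner chooses a distribution $q_t$ on $\F$. Knowing $q_t$ and the past, the adversary chooses $p_t\in\p(\sigma,\mu)$, draws $x_t\sim p_t$, and picks any label $y_t\in[-1,1]$. The learner's function $\fhat_t\sim q_t$ is drawn independently of $(x_t,y_t)$ given the past, and all three are then revealed.

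\subsection{Minimax value}

The regret and the value of the game are
\begin{align*}
\reg_T&=\sum_{t=1}^T\ell(\fhat_t(x_t),y_t)-\inf_{f\in\F}\sum_{t=1}^T\ell(f(x_t),y_t),\\
\V&=\Big\langle\inf_{q_t}\ \sup_{p_t\in\p(\sigma,\mu)}\ee_{x_t\sim p_t}\ \sup_{y_t}\ \ee_{\fhat_t\sim q_t}\Big\rangle_{t=1}^T\big[\reg_T\big],
\end{align*}
where the bracketed operators are applied once for each round, in order. A strategy with $\ee[\reg_T]\le R$ against every adversary shows that $\V\le R$. The same bound then holds for the value of the improper game.

\subsection{Statistical complexities}

Points $z_1,\dots,z_d$ are \emph{shattered at scale $\delta$} if there are reals $s_1,\dots,s_d$ such that each $\varepsilon\in\{\pm1\}^d$ has an $f\in\F$ with $\varepsilon_i(f(z_i)-s_i)\ge\delta/2$ for all $i$. The supremum of such $d$ is $\vc(\F,\delta)$, which is nonincreasing in $\delta$.

A \emph{$\delta$-net on} a finite sequence $S$ of points is a subset of $\F$ that contains, for each $f\in\F$, some $g$ with $|f-g|\le\delta$ at every point of $S$. Throughout, we set
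\[
n=\lceil eT/\sigma\rceil,\qquad \Delta=\sup_{f,g\in\F}\ \sup_{x\in\cX}|f(x)-g(x)|\le2,
\]
and we let $N(\delta)$ be the least $N$ such that every sequence of at most $n+T$ points has a $\delta$-net of size at most $N$.

\section{Minimax Value}\label{sec:minimax}

We prove the following form of the theorem of Block, Dagan, Golowich, and Rakhlin.

\begin{theorem}\label{thm:main}
For every class $\F\subset[-1,1]^{\cX}$ and every $L$-Lipschitz loss,
\begin{equation}\label{eq:main}
\V\lesssim L\log\Big(\frac T\sigma\Big)\inf_{0<\alpha\le2}\Big\{T\alpha+\sqrt T\int_\alpha^2\sqrt{\vc(\F,\delta/2)}\,d\delta\Big\}.
\end{equation}
Consequently, if $\vc(\F,\delta)\le d\log(1/\delta)$ for $0<\delta<1$, then
\[
\V\lesssim L\log(T/\sigma)\sqrt{dT},
\]
and if $\vc(\F,\delta)\lesssim\delta^{-p}$ for some $0<p<\infty$, then
\[
\V\lesssim L\log(T)\log(T/\sigma)\,T^{\max(1/2,\,1-1/p)}.
\]
\end{theorem}

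In \cite[Theorem 3]{BDGR22}, all three bounds carry the factor $\log^{3/2}(T)\log(T/\sigma)$, and $\delta/2$ is replaced by $c\delta$ for an unspecified constant $c$. Thus Theorem~\ref{thm:main} implies that result.

Smoothness enters our proof only through the next lemma. It provides a finite approximation of $\F$ that rarely fails, both for a function chosen before the round and for a function chosen in hindsight.

\begin{lemma}\label{lem:cover}
Suppose that $N=N(\delta)$ is finite and let $m=\min\{T,\,1+\lfloor2\log N\rfloor\}$. There is a map $\pi:\F\to\F$ taking at most $N$ values such that the sets
\[
B(f)=\{x\in\cX:|f(x)-(\pi f)(x)|>5\delta\}
\]
have the following properties.
\begin{enumerate}
\item[(a)] For every $f\in\F$ and $p\in\p(\sigma,\mu)$, we have $p(B(f))\le m/T$.
\item[(b)] For every $\sigma$-smooth sequence, $\ee\big[\max_{f\in\F}\#\{t\in[T]:x_t\in B(f)\}\big]\le m$.
\end{enumerate}
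\end{lemma}

The map $\pi$ rounds to a net on $n\approx T/\sigma$ draws from $\mu$. Nets in $L^2(\mu)$ at the same scale would not serve: the value can exceed the Rademacher complexity under $\mu$ by a power of $1/\sigma$ \cite[Proposition 8]{BDGR22}. For our nets, $\sigma$ affects only the sample size, on which $\log N(\delta)$ depends polylogarithmically.

To prove Theorem~\ref{thm:main}, we take such a map $\pi_j$ at each scale $\delta_j=2^{-j}\Delta$ and expand the loss of $f$ as a telescoping sum along $\pi_1f,\pi_2f,\dots$. If the $j$th increment were always $O(\delta_j)$, Hedge would pay $O(\delta_j\sqrt{T\log N(\delta_j)})$ at that scale. We enforce this bound on the increment by clipping it. The error so introduced on a round is of order $\delta_j$, where $j$ is the coarsest scale at which the approximation fails. By Lemma~\ref{lem:cover}, scale $j$ fails on at most about $\min\{T,\log N(\delta_j)\}\le\sqrt{T\log N(\delta_j)}$ rounds, so clipping costs no more than Hedge does, up to a constant. Appendix~\ref{app:proofs} contains the complete argument.

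\appendix

\section{Related Work}\label{app:related}

\textbf{Smoothed Online Learning.}
Block and Polyanskiy \cite{BP23} extend the minimax analysis of \cite{BDGR22} to adversaries constrained in $f$-divergence, again through a coupling and the sequential fat-shattering dimension. Bhatt, Haghtalab, and Shetty \cite{BHS23} treat the logarithmic loss by a reduction to transductive learning. Weaker notions of smoothness are studied for binary classes in \cite{BSR26}. When $\mu$ is unknown, the regret depends polynomially on $1/\sigma$ \cite{Bla24,VBRS26}. We know of no earlier proof of \cite[Theorem 3]{BDGR22} that avoids either the coupling or minimax duality.

\textbf{Covers Along Smooth Sequences.}
The closest precursors of Lemma~\ref{lem:cover}(b) are \cite[Lemma 3.3]{HRS21}, proved by coupling for binary classes, and the stochastic sequential covers of \cite{WHGS22,WGS23}. Single-scale covers of this kind, including a real-valued version, also appear in \cite[Proposition 4.2 and Appendix A.1]{VBRS26}. The first half of our proof is the double-sampling argument for $\varepsilon$-nets \cite{VC71,HW87}, with samples of unequal size as in \cite{KPW92}. What we add is the observation that its conclusion, phrased as a bound on the measure of one set of $m$-tuples, applies directly to an adaptive smooth sequence.

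\textbf{Chaining.}
Chaining was used to design online algorithms in \cite{CL99,GG15}. The tree of Hedge instances in Lemma~\ref{lem:tree} is due to Cesa-Bianchi, Gaillard, Gentile, and Gerchinovitz \cite{CGGG17}, who apply it to classes that are totally bounded in the supremum norm. Our classes need not be, and clipping bridges this gap. Charging the error to the first scale at which a chain fails is an idea from the adaptive truncation used with bracketing entropy \cite{Oss87}. Lemma~\ref{lem:entropy} and its proof are due to Alon, Ben-David, Cesa-Bianchi, and Haussler \cite{ABCH97}. We prove both of these known lemmas so that the whole argument can be checked here.

\section{Proofs from Section \ref{sec:minimax}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:cover}}

\begin{proof}
If $m=T$, any constant map will do. So assume $m<T$, in which case $N^2\le e^m$.

Given $z\in\cX^{n+m}$, call an $m$-element set $I\subset[n+m]$ \emph{exposed} if there are $f,g\in\F$ with
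\[
|f(z_i)-g(z_i)|>5\delta\ \text{ for } i\in I,\qquad |f(z_i)-g(z_i)|\le\delta\ \text{ for } i\notin I.
\]
Fix a $\delta$-net on $z$ of size at most $N$. If $f',g'$ approximate $f,g$ in this net, then $I=\{i:|f'(z_i)-g'(z_i)|>3\delta\}$. Hence at most $N^2$ sets are exposed. For $z\sim\mu^{\otimes(n+m)}$, all $m$-element sets are equally likely to be exposed, so the set of the last $m$ indices is exposed with probability at most
\[
\frac{N^2}{\binom{n+m}{m}}\le\frac{e^m\,m!}{n^m}\le m!\Big(\frac\sigma T\Big)^m.
\]
By Fubini's theorem, we can fix $S\in\cX^n$ such that the set $W$ of those $w\in\cX^m$ for which the last $m$ indices of $(S,w)$ are exposed satisfies
\begin{equation}\label{eq:W}
\sigma^{-m}\mu^{\otimes m}(W)\le m!/T^m.
\end{equation}
Let $\pi$ send each $f$ to a function approximating it in a $\delta$-net on $S$ of size at most $N$. Taking $g=\pi f$ in the definition of exposed shows that $B(f)^m\subset W$ for every $f\in\F$.

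Part (a) follows from \eqref{eq:W}, since $p(B(f))^m\le\sigma^{-m}\mu(B(f))^m\le m!/T^m\le(m/T)^m$.

For part (b), let $Y$ count the tuples $t_1<\dots<t_m$ with $(x_{t_1},\dots,x_{t_m})\in W$. Each tuple is counted with probability at most $\sigma^{-m}\mu^{\otimes m}(W)$: integrate out $x_{t_m},\dots,x_{t_1}$ in this order, bounding each conditional law by $\mu/\sigma$. Thus $\ee[Y]\le\binom Tm m!/T^m\le1$. If $x_t\in B(f)$ on $K$ rounds, then $Y\ge\binom Km\ge K-m+1$. The maximum in (b) is therefore at most $m-1+Y$, whose expectation is at most $m$.
\end{proof}

\subsection{Preliminaries on Hedge and Covering Numbers}

We use the regret bound for Hedge in the following form \cite[Theorem 2.2]{CL06}. Let $c_1,\dots,c_T\in\mathbb R^K$ be such that the entries of each $c_t$ lie in an interval of length $r$. Then the probability vectors $w_t(i)\propto\exp(-\eta\sum_{s<t}c_s(i))$, with $\eta=r^{-1}\sqrt{8\log(K)/T}$, satisfy
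\begin{equation}\label{eq:hedge}
\sum_{t=1}^T\langle w_t,c_t\rangle-\min_{i\in[K]}\sum_{t=1}^Tc_t(i)\le r\sqrt{T\log(K)/2}.
\end{equation}
The interval may depend on $t$, because shifting $c_t$ by a constant changes neither the weights nor the left side.

\begin{lemma}[Hedge on a tree, after \cite{CGGG17}]\label{lem:tree}
Let $A\subset V_1\times\dots\times V_J$ be a nonempty set of strings over finite alphabets, and let $r_1,\dots,r_J>0$. Suppose that $\lambda_1,\dots,\lambda_T:A\to\mathbb R$ satisfy $|\lambda_t(a)-\lambda_t(b)|\le r_j$ whenever $a$ and $b$ share their first $j-1$ letters. There is a rule that computes a distribution $q_t$ on $A$ from $\lambda_1,\dots,\lambda_{t-1}$ and guarantees
\[
\sum_{t=1}^T\ee_{a\sim q_t}[\lambda_t(a)]-\min_{a\in A}\sum_{t=1}^T\lambda_t(a)\le\sum_{j=1}^Jr_j\sqrt{T\log(|V_j|)/2}.
\]
\end{lemma}

\begin{proof}
Form the tree of prefixes of strings in $A$. At each internal node, place a copy of Hedge whose experts are the children of that node. Let $q_t$ be the law of the leaf reached by descending from the root according to the current weights, and let $\Lambda_t(u)$ be the mean of $\lambda_t$ when the descent starts from the node $u$. After round $t$, the copy at $u$ charges each child $v$ the loss $\Lambda_t(v)$. The weighted average of these losses is $\Lambda_t(u)$, and they lie in an interval of length $r_j$ when $u$ has length $j-1$. By \eqref{eq:hedge}, every child $v$ of such a node satisfies
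\[
\sum_{t=1}^T\big(\Lambda_t(u)-\Lambda_t(v)\big)\le r_j\sqrt{T\log(|V_j|)/2}.
\]
Add these inequalities along the path from the root to the best leaf.
\end{proof}

\begin{lemma}[after \cite{ABCH97}]\label{lem:entropy}
For $0<\delta\le\Delta$, we have $\log N(\delta)\le2\,\vc(\F,\delta/2)\log^2\big(\frac{45T\Delta}{\sigma\delta}\big)$.
\end{lemma}

\begin{proof}
Assume that $d=\vc(\F,\delta/2)$ is finite, and fix a sequence $S$ of at most $n+T\le5T/\sigma$ points. For each $x\in S$, cover $\{f(x):f\in\F\}$ by $\lceil2\Delta/\delta\rceil$ consecutive intervals of length $\delta/2$. A \emph{test} is a pair $(x,s)$ in which $s$ is the midpoint of one of these intervals. There are $M\le15T\Delta/(\sigma\delta)$ tests. Say that $f$ is \emph{above} the test if $f(x)\ge s+\delta/4$, and \emph{below} it if $f(x)\le s-\delta/4$.

For $P\subset\F$, let $h(P)$ count the sets of tests, including the empty set, that $P$ shatters in the sense of realizing every above/below pattern. Two tests at the same point cannot be shattered, so such a set has at most $d$ elements and $h(P)\le(M+1)^d$.

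Call a finite nonempty $P$ \emph{separated} if any two of its members differ by more than $\delta$ somewhere on $S$. Two such members lie on opposite sides of some test. We show by induction that a separated set has $|P|\le h(P)^{\rho}$, where $\rho=\log_2(3M)$. This is clear for $|P|=1$. Otherwise, form at least $|P|/3$ disjoint pairs from $P$. Some test $\tau$ splits at least $|P|/(3M)$ of the pairs, so the proper subsets $P_+$ and $P_-$ of members above and below $\tau$ both have at least this size. A set shattered by either of them omits $\tau$, and if both shatter it, then $P$ shatters its union with $\tau$. Hence $h(P)\ge h(P_+)+h(P_-)$, and
\[
h(P)^\rho\ge2^\rho\min_\pm h(P_\pm)^\rho\ge3M\min_\pm|P_\pm|\ge|P|.
\]
It follows that $\log|P|\le\rho d\log(M+1)\le2d\log^2(3M)$. A separated set of maximum size is a $\delta$-net on $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

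\begin{proof}
If $\Delta=0$ the regret is zero, so assume $\Delta>0$. Put $\delta_j=2^{-j}\Delta$ and $N_j=N(\delta_j)$, and fix an integer $J\ge0$ such that $N_1,\dots,N_J$ are finite. For $j\in[J]$, let $\pi_j$, $B_j$, and $m_j$ be given by Lemma~\ref{lem:cover} at scale $\delta_j$. Fix any $a_0\in\F$ and set $\pi_0f=a_0$ for all $f$. Write $\ell_t(f)=\ell(f(x_t),y_t)/L$, so that $|\ell_t(f)-\ell_t(g)|\le|f(x_t)-g(x_t)|$.

\paragraph{The learner.}
Encode $f\in\F$ by the string $\bar\pi f=(\pi_1f,\dots,\pi_Jf)$, and let $A$ be the finite set of these strings. For $a=(a_1,\dots,a_J)\in A$, define the clipped loss
\[
\lambda_t(a)=\ell_t(a_0)+\sum_{j=1}^J\clip_{15\delta_j}\big(\ell_t(a_j)-\ell_t(a_{j-1})\big).
\]
The terms with index $j$ or more sum to at most $30\delta_j$ in absolute value, so Lemma~\ref{lem:tree} applies with $V_j=\pi_j(\F)$ and $r_j=60\delta_j$. The learner draws a string from the resulting $q_t$ and plays a function $\fhat_t\in\F$ with that string, one such function being fixed in advance for each string. Since the draw is independent of $(x_t,y_t)$ given the past,
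\begin{equation}\label{eq:clippedregret}
\ee\Big[\sum_{t=1}^T\lambda_t(\bar\pi\fhat_t)-\min_{f\in\F}\sum_{t=1}^T\lambda_t(\bar\pi f)\Big]\le30\sum_{j=1}^J\delta_j\sqrt{2T\log N_j}.
\end{equation}

\paragraph{The cost of clipping.}
For every $f\in\F$ and every round $t$,
\begin{equation}\label{eq:pointwise}
|\ell_t(f)-\lambda_t(\bar\pi f)|\le5\delta_J+40\sum_{j=1}^J\delta_j\,\mathbf 1\{x_t\in B_j(f)\}.
\end{equation}
Indeed, take the largest $i\in\{0,\dots,J\}$ such that $x_t$ lies in none of $B_1(f),\dots,B_i(f)$. Then $|\ell_t(f)-\ell_t(\pi_jf)|\le5\delta_j$ for $0\le j\le i$, where the case $j=0$ uses $\delta_0=\Delta$. As $5\delta_j+5\delta_{j-1}=15\delta_j$, the first $i$ increments are not clipped, and together with $\ell_t(a_0)$ they sum to $\ell_t(\pi_if)$. If $i=J$, the left side of \eqref{eq:pointwise} is thus at most $5\delta_J$. If $i<J$, it is at most $5\delta_i+30\delta_{i+1}=40\delta_{i+1}$, and $x_t\in B_{i+1}(f)$. This proves \eqref{eq:pointwise}.

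We sum \eqref{eq:pointwise} over $t$, once for the learner and once for the comparator. For the learner, $x_t$ has law $p_t$ given $\fhat_t$ and the past, so Lemma~\ref{lem:cover}(a) gives $\pp(x_t\in B_j(\fhat_t))\le m_j/T$. For the comparator, we take the supremum over $f$ and use Lemma~\ref{lem:cover}(b). In each case the expected total error is at most $5T\delta_J+40\sum_j\delta_jm_j$. Adding both errors to \eqref{eq:clippedregret} and using $m_j\le\sqrt{T(1+2\log N_j)}$, we obtain
\begin{equation}\label{eq:dyadic}
\V/L\le10\,T\delta_J+110\sum_{j=1}^J\delta_j\sqrt{T(1+2\log N_j)}.
\end{equation}

\paragraph{The choice of depth.}
Fix $\alpha\in(0,2]$ for which the integral in \eqref{eq:main} is finite. Let $J\ge0$ be the least integer such that $\delta_J\le4\alpha$ or $2^J\ge\sqrt T$, and put $d_j=\vc(\F,\delta_j/2)$. For $j\in[J]$, minimality gives $\delta_{j+1}>\alpha$ and $2^j<2\sqrt T$. The first inequality shows that the intervals $[\delta_{j+1},\delta_j]$ lie in $[\alpha,2]$, so by monotonicity
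\[
\sum_{j=1}^J\delta_j\sqrt{d_j}\le2\int_\alpha^2\sqrt{\vc(\F,\delta/2)}\,d\delta<\infty.
\]
Also $d_j\ge1$, because $\delta_j/2<\Delta$. The second inequality and Lemma~\ref{lem:entropy} therefore give $1+2\log N_j\lesssim d_j\log^2(T/\sigma)$; in particular, $N_j$ is finite. Finally, either $T\delta_J\le4T\alpha$, or else $2^J\ge\sqrt T$, in which case $J\ge1$ and $T\delta_J\le\sqrt T\Delta\le2\sqrt T\,\delta_1\sqrt{d_1}$. Substituting these bounds into \eqref{eq:dyadic} proves \eqref{eq:main}.

For the first consequence, let $\alpha\to0$ and use $\int_0^2\sqrt{\log(2/\delta)}\,d\delta=\sqrt\pi$. For the second, put $q=\max(p,2)$, $\beta=T^{-1/q}$, and $\alpha=2\beta$. Then $T\alpha=2T^{1-1/q}$, and the integral is at most a constant times
\[
\int_\beta^1u^{-q/2}\,du\le\beta^{1-q/2}\log(1/\beta)\le T^{1/2-1/q}\log T.\qedhere
\]
\end{proof}

\end{document}
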